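# Correcting Low-Rank Data Without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data points lie in a $k$-dimensional subspace of $\mathbb R^d$, and an adversary rewrites $s$ randomly chosen coordinates of each point. The subspace is arbitrary, so the best possible $\ell_1$ error per point is of order $ks/d$. Kong, Qiao and Sen (2024) attained this error for Gaussian data, up to logarithmic factors, when $ks^2=O(d)$. They asked whether $ks=O(d)$ is enough.

We answer this question affirmatively, and show that the rate $ks/d$ persists until almost half of the entries are corrupted. Let $\rho=s/d<1/2$, and let the corruptions have magnitude at most $B$. When the subspace is known, basis pursuit recovers every point with expected error $O(B\rho k/(1-2\rho)^2)$. When it is unknown, one convex program achieves the same error on average over $d\log d$ or more points, with no distributional assumption on the data. A matching lower bound shows that both results are minimax optimal up to a universal constant.

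*Key words:* robust PCA, basis pursuit, coordinate-level corruption, incoherence, minimax rates

## 1. Introduction

Suppose that $d$ sensors measure linear combinations of $k\ll d$ quantities. In every round a random set of $s$ sensors fails and reports arbitrary values. No round is entirely clean, but the readings are redundant, so we might hope to repair them.

How much can be repaired depends on the subspace of valid readings. If $k$ sensors each measure something that no other sensor sees, their failures cannot be corrected, and about $ks/d$ of them fail per round. We show that no subspace is worse than this one by more than a constant factor, provided that $s/d$ stays bounded below $1/2$.

Three standard approaches do not give such a guarantee:

1. *Discarding outliers.* Robust estimators that remove bad points need some points to be clean. Here every point may be corrupted.
2. *Exact robust PCA.* Exact recovery theorems assume that the subspace is incoherent. A single sensor without redundancy violates this assumption.
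3. *Bounded low-rank estimation.* Guarantees that replace incoherence by a bound on the entries have squared error proportional to the number of corruptions. For bounded corruptions, the raw data already achieve this.

**The Open Problem:** Kong et al. (2024) gave an efficient algorithm for Gaussian data in an arbitrary subspace. It recovers every point with $\ell_1$ error $\tilde O(ks/d)$ when $ks^2=O(d)$ (their Theorem 5). The condition comes from a combinatorial analysis of basis pursuit. Their Section 6.1 poses the problem of weakening it to $ks=O(d)$, which is all that the rest of their proof needs. For $k=\sqrt d$, their theorem allows $s\approx d^{1/4}$, and the question asks for $s\approx d^{1/2}$.

**This Paper:** We make three contributions.

1. **An optimal analysis of basis pursuit.** We remove every restriction that links $s$ to $k$.

   **Theorem (Informal).** *For any known subspace and any $s\le0.49d$, basis pursuit corrects bounded corruptions with expected $\ell_1$ error $O(ks/d)$.*

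   Together with a subspace recovery step, this settles the open problem.

2. **The same rate for an unknown subspace.** Once $ks\gg d$, a set of $k+1$ coordinates is almost never clean, so linear relations cannot be read off from clean observations. We bypass subspace recovery altogether.

   **Theorem (Informal).** *For any $n\times d$ matrix of rank $k$ with $n\ge d\log d$, and any $s\le0.49d$, a convex program corrects bounded corruptions with expected average $\ell_1$ error $O(ks/d)$ per row.*

3. **A matching lower bound.** Both rates are optimal, including their dependence on the gap between $s/d$ and $1/2$.

Section 2 gives the model and formal statements, Section 3 the algorithms, and Section 4 the main proofs. Section 5 lists what remains open. The appendices treat subspace recovery and the lower bound.

### 1.1. Related Literature

**Robust PCA:** Candès et al. (2011) and Chandrasekaran et al. (2011) introduced the nuclear norm plus $\ell_1$ program and proved exact recovery under incoherence. Chen et al. (2021) treat dense noise under incoherence and random signs. Agarwal et al. (2012) and Klopp et al. (2017) replace incoherence by entrywise constraints, as we do, but their squared error grows with the number of corruptions.

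Elsener and van de Geer (2018), Alquier et al. (2019) and d'Orsi et al. (2021) analyze nuclear norm penalties with robust losses, and our proof of Theorem 2 is closest to these works. They assume independent noise. Our adversary chooses all values jointly after seeing the positions, and our error shrinks in proportion to the corruption rate. Table 1 compares the results.

| | Subspace | Range of $s$ | Error per point |
|---|---|---|---|
| Candès et al. (2011) | incoherent | $s\le cd$ | zero |
| Agarwal et al. (2012) | arbitrary | any | $O(s)$ in squared $\ell_2$ |
| Kong et al. (2024) | arbitrary, Gaussian data | $ks^2=O(d)$ | $\tilde O(ks/d)$, every point |
| Theorem 3(a) | arbitrary, Gaussian data | $ks\le cd$ | $\tilde O(ks/d)$, every point |
| Theorem 2 | arbitrary | $s\le0.49d$ | $O(ks/d)$, on average |
| Theorem 1 | arbitrary, known | $s\le0.49d$ | $O(ks/d)$, every point |

*Table 1. Guarantees for data and corruptions of unit scale.*

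**Techniques:** Decoding real codes by $\ell_1$ minimization goes back to Candès and Tao (2005). Our analysis of it is a PAC-Bayesian argument (Catoni 2007). The prior has density proportional to $e^{-\|z\|_1}$, a type of measure that Jambulapati et al. (2023) use to sparsify sums of norms. Theorem 2 uses the contraction principle (Ledoux and Talagrand 1991) and offset complexities (Liang et al. 2015). Our Gaussian algorithm follows the outline of Kong et al. (2024), with a fourth-moment filter in the style of Diakonikolas et al. (2016).

**Notation:** For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ are the Frobenius, nuclear and operator norms. Scalar functions and scalar shifts act entrywise. We write $C,c>0$ for universal constants whose values may vary.

## 2. Model and Main Results

The clean data form a matrix $X\in\mathbb R^{n\times d}$. Its rows $x_1,\dots,x_n$ lie in a subspace $U$ of dimension at most $k$, where $1\le k\le d$. Fix $1\le s<d/2$ and set
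$$\rho=s/d,\qquad \gamma=1-2\rho .$$
The sets $S_1,\dots,S_n$ are independent uniform $s$-subsets of $[d]$, independent of $X$.

We observe a matrix $Y$ with rows $y_i$. It is *admissible* if $Y_{ij}=X_{ij}$ whenever $j\notin S_i$. It is *$B$-admissible* if also $\|Y-X\|_{\max}\le B$. The bound $B$ concerns only the corruptions, so the entries and condition number of $X$ are unrestricted.

### 2.1. The Cost Function

For an algorithm with output $\hat X$, define
$$\mathrm{cost}_i=\sup_Y\|\hat x_i-x_i\|_1,\qquad \overline{\mathrm{cost}}=\sup_Y\frac1n\|\hat X-X\|_1 .$$
Unless stated otherwise, the suprema range over $B$-admissible $Y$ and all ways of breaking ties. Expectations are taken outside the supremum. Thus the adversary sees $X$ and all the sets $S_i$ before choosing any value.

### 2.2. Our Main Results

When $U$ is known we use *basis pursuit*, which has no tuning parameter:
$$\hat x_i\in\arg\min_{z\in U}\|y_i-z\|_1. \tag{1}$$

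**Theorem 1.** *For every $U$, $X$, $i$ and $u>0$, the estimator (1) satisfies*
$$\mathbb E\,\mathrm{cost}_i\le \frac{CB\rho k}{\gamma^2},\qquad \mathbb P\Big(\mathrm{cost}_i>\frac{CB(\rho k+u)}{\gamma^2}\Big)\le2e^{-u}.$$

When $U$ is unknown, let $N=n+d$ and $\lambda=C_0\sqrt{\rho N+\log N}$ for a large universal constant $C_0$. We solve
$$\hat X\in\arg\min\big\{\|Y-Z\|_1+\lambda\|Z\|_*\ :\ \|Y-Z\|_{\max}\le B\big\}. \tag{2}$$

**Theorem 2.** *For every $X$ of rank at most $k$, the estimator (2) satisfies*
$$\mathbb E\,\overline{\mathrm{cost}}\le \frac{CBk(\rho N+\log N)}{\gamma^2n}.$$
*If $n\ge d\log d$, this is $O(B\rho k/\gamma^2)$.*

In the Gaussian model the corruptions may be unbounded. Let the $x_i$ be independent draws from $\mathcal N(\mu,\Sigma)$, and let $U$ be the span of $\mu$ and the range of $\Sigma$. Including $\mu$ raises the dimension by at most one. Neither $\mu$ nor $\Sigma$ is known, but we are given a bound $\sigma^2\ge\max_j\Sigma_{jj}$. Fix $\eta\in(0,1)$ and put $L=\log(8nd/\eta)$.

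**Theorem 3.** *Take the costs over all admissible $Y$. In each case below there is an efficient algorithm and an event $\mathcal E$, determined by $X$ and the sets $S_i$, with $\mathbb P(\mathcal E)\ge1-\eta$.*

*(a) If $ks\le cd$ and $n\ge Ck^2L^3$, then for every $i$,*
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{cost}_i]\le C\sigma\sqrt L\,\frac{ks}{d}.$$

*(b) For any $s<d/2$, if $n\ge C(d+\gamma^{-2})L$, then*
$$\mathbb E[\mathbf 1_{\mathcal E}\,\overline{\mathrm{cost}}]\le C\sigma\sqrt L\,\frac{ks}{\gamma^2d}.$$

Here "efficient" means polynomially many arithmetic operations, eigenvector computations, and linear or semidefinite programs. We add three comments.

1. Theorem 3(a) answers the question of Kong et al. (2024).
2. Theorems 2 and 3(b) bound the average error. If the adversary treats the points symmetrically, as a memoryless channel does, and ties are broken symmetrically, exchangeability gives the bound in 3(b) for every point.
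3. Returning $Y$ has cost at most $Bs$. The next proposition shows that the better of this bound and ours is optimal. Kong et al. (2024) identified the order $ks/d$, and we add the dependence on $\gamma$.

**Proposition 1.** *For all $n,d,k,s$ as above there is a subspace $U$ such that every algorithm, even one that knows $U$, has for some $X$*
$$\mathbb E\,\overline{\mathrm{cost}}\ge cB\min\{\rho k/\gamma^2,\ s\}.$$

## 3. Our Algorithms

### 3.1. Preliminaries: The Error of Basis Pursuit

We first eliminate the adversary from the analysis of (1). Rescale so that $B=1$ and drop the index $i$. Write $e=y-x$, $v=\hat x-x\in U$ and $\phi(t)=\min\{|t|,1\}$.

For $|e_j|\le1$ we have
$$|e_j|-|e_j-v_j|\le2\phi(v_j)-|v_j|.$$
This is the triangle inequality when $|v_j|\le1$, and otherwise it follows from $|e_j-v_j|\ge|v_j|-|e_j|$. Optimality gives $\|e-v\|_1\le\|e\|_1$, and $e$ vanishes off $S$. Hence
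$$\|v\|_1\le2\sum_{j\in S}\phi(v_j). \tag{3}$$
Let $T(S)$ be the supremum of $\|v\|_1$ over all $v\in U$ that satisfy (3). Undoing the rescaling,
$$\mathrm{cost}_i\le B\,T(S_i). \tag{4}$$

### 3.2. Algorithm Overview

Theorems 1 and 2 use programs (1) and (2) directly. The following procedure reduces the Gaussian model to them.

> **Algorithm 1 (Gaussian data).** Input: $Y$ and $b=\sigma\sqrt{2L}$.
>
> 1. Compute a median $m_j$ of each column of $Y$. Clip the column to $[m_j-2b,\,m_j+2b]$.
> 2. In case (a), recover $U$ by running the filter below on sets of at most $k+1$ coordinates.
> 3. In case (a), apply (1) to each clipped row. In case (b), apply (2) to the clipped matrix with $B=4b$.

### 3.3. Algorithm Details

**Step 1: Clipping.**

**Lemma 1.** *If $n\ge2L/\gamma^2$, then with probability at least $1-\eta/2$, Step 1 maps every admissible $Y$ to a $4b$-admissible matrix.*

*Proof.* Except with probability $2nde^{-L}=\eta/4$, every entry satisfies $|X_{ij}-\mu_j|\le b$. By Hoeffding's inequality, except with probability $de^{-\gamma^2n/2}\le\eta/4$, the adversary controls fewer than half of the entries of each column. Then $|m_j-\mu_j|\le b$. So the clipping interval, of length $4b$, contains all of column $j$ of $X$. ∎

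**Step 2: Recovering the Subspace.** For $J\subseteq[d]$, let $U_J$ be the projection of $U$ onto the coordinates in $J$. For $M\succeq0$ and symmetric $Q$, write $\|Q\|_M^2=\operatorname{tr}(QMQM)$.

The filter takes the points $p_i=(y_i)_J$, starts with weights $w_i=1$, and repeats the following.

- Form $M_w=\sum_iw_ip_ip_i^\top/\sum_iw_i$. Over $\|Q\|_{M_w}\le1$, maximize the weighted variance $V$ of the numbers $p_i^\top Qp_i$. After whitening on the range of $M_w$, this is an eigenvector problem.
- If $V\le2000$, output the range of $M_w$.
- Otherwise let $t_i$ be the squared deviation of $p_i^\top Qp_i$ from its weighted mean. Multiply each positive $w_i$ by $1-t_i/\max_{l:w_l>0}t_l$.

Each round sets a weight to zero, so there are at most $n$ rounds.

**Lemma 2.** *Under the conditions of Theorem 3(a), with probability at least $1-\eta/2$, the filter outputs $U_J$ for every admissible $Y$ and every $J$ with $|J|\le k+1$.*

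The proof is in Appendix A. To assemble $U$, start from $J=\emptyset$ and scan $l=1,\dots,d$. If $U_{J\cup\{l\}}$ is the whole space, add $l$ to $J$. Otherwise $U_{J\cup\{l\}}$ expresses coordinate $l$ as a linear function of the coordinates in $J$. We always have $|J|\le k$, and the relations found determine $U$.

**Step 3: Decoding.** Program (1) is linear and program (2) is semidefinite. Program (2) does not use $k$. The proof below shows that solving it to additive accuracy $\zeta$ adds at most $2\zeta/(\gamma n)$ to the bound.

## 4. Proofs

We begin with two facts about the random sets. The first is Hoeffding's (1963) comparison between sampling without and with replacement. For $a\in[0,1]^d$ and $\theta\ge0$, it gives
$$\mathbb E\,e^{\theta\sum_{j\in S}a_j}\le\Big(\frac1d\sum_je^{\theta a_j}\Big)^s\le\exp\Big(\rho(e^\theta-1)\sum_ja_j\Big). \tag{5}$$

For the second, let $\delta_{ij}=\mathbf 1\{j\in S_i\}$. Let $\xi\in\{-1,0,1\}^{n\times d}$ have independent entries with $\mathbb P(\xi_{ij}=1)=\mathbb P(\xi_{ij}=-1)=\rho(1-\rho)$.

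**Lemma 3.** *For every convex $F:\mathbb R^{n\times d}\to\mathbb R$, we have $\mathbb EF(\delta-\rho)\le\mathbb EF(4\xi)$.*

*Proof.* For each row, draw an independent $m\sim\mathrm{Bin}(d,\rho)$. Add uniformly random elements to $S_i$, or delete them, until it has size $m$. The resulting indicator matrix $\delta'$ has independent $\mathrm{Bernoulli}(\rho)$ entries.

Let $\nu=\operatorname{Var}m=s(1-\rho)>1/2$, and let $D=\mathbb E(m-s)_+=\mathbb E(s-m)_+\le\sqrt\nu/2$. Then $\mathbb E[\delta'_{ij}\mid\delta]$ equals $1-D/s$ if $\delta_{ij}=1$, and $D/(d-s)$ otherwise. Equivalently,
$$\mathbb E[\delta'-\rho\mid\delta]=a(\delta-\rho),\qquad a=1-D/\nu>1/4.$$

Take $\xi=\delta'-\delta''$, where $\delta''$ is an independent copy of $\delta'$. Jensen's inequality gives $\mathbb EF(\delta-\rho)\le\mathbb EF(\xi/a)$. The function $t\mapsto\mathbb EF(t\xi)$ is convex and even, so it is nondecreasing for $t\ge0$. ∎

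### 4.1. Proof of Theorem 1

By (4) it suffices to bound $T(S)$, and we may assume $U\ne\{0\}$. A covering argument pays for all $k$ dimensions of $U$, which is acceptable only when $\rho$ is a constant. For small $\rho$ we smooth $v$ by a random vector of $U$, and pay only for the part of that vector that falls in $S$.

**Case 1: $\rho\le1/403$.** Let $Z$ be independent of $S$, with density proportional to $e^{-\|z\|_1}$ on $U$. Then $\|Z\|_1$ has a Gamma distribution with mean $\dim U\le k$. Put $\tau_j=\mathbb E\phi(Z_j)\in[0,1]$ and $\tau(S)=\sum_{j\in S}\tau_j$. Since $\sum_j\tau_j\le k$, we have $\mathbb E\tau(S)\le\rho k$.

Let $\kappa=\rho(e^6-1)\le403\rho\le1$, and define
$$F_S(z)=\exp\Big(6\sum_{j\in S}\phi(z_j)-\kappa\|z\|_1\Big),\qquad \Xi(S)=\mathbb E_ZF_S(Z).$$
By (5), $\mathbb E_SF_S(z)\le1$ for every $z$. Hence $\mathbb E\,\Xi(S)\le1$.

Fix $S$ and any $v\in U$ that satisfies (3). The density of $Z+v$ is at most $e^{\|v\|_1}$ times that of $Z$, so
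$$\log\mathbb E_ZF_S(Z+v)\le\|v\|_1+\log\Xi(S).$$
On the other hand, $\phi(v_j+Z_j)\ge\phi(v_j)-\phi(Z_j)$. Jensen's inequality and (3) give
$$\begin{aligned}\log\mathbb E_ZF_S(Z+v)&\ge6\sum_{j\in S}\phi(v_j)-6\tau(S)-\kappa(\|v\|_1+k)\\&\ge2\|v\|_1-6\tau(S)-\kappa k.\end{aligned}$$
Combining the two bounds and taking the supremum over $v$,
$$T(S)\le6\tau(S)+\kappa k+\log\Xi(S). \tag{6}$$
Since $\mathbb E\log\Xi(S)\le\log\mathbb E\,\Xi(S)\le0$, we obtain $\mathbb E\,T(S)\le409\rho k$.

For the tail, Markov's inequality gives $\mathbb P(\log\Xi(S)>u)\le e^{-u}$. Together with (5) at $\theta=1$, it also gives $\mathbb P(\tau(S)>2\rho k+u)\le e^{-u}$. By (6), $T(S)\le415\rho k+7u$ with probability at least $1-2e^{-u}$.

**Case 2: $\rho>1/403$.** Here $\delta\in\{0,1\}^d$ denotes the indicator of $S$. Since $\phi(at)\ge a\phi(t)$ for $a\in[0,1]$, inequality (3) is preserved when $v$ is scaled down. So if $T(S)>t$, some $v\in U$ with $\|v\|_1=t$ satisfies (3), and for this $v$,
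$$\langle\delta-\rho,\phi(v)\rangle\ge t/2-\rho t=\gamma t/2. \tag{7}$$

Let $\Phi_t=\{\phi(v):v\in U,\ \|v\|_1\le t\}$. We have $\|\phi(v)-\phi(v')\|_2^2\le\|v-v'\|_1$. Hence $\Phi_t$ contains $0$ and lies in the Euclidean ball of radius $\sqrt t$. For $\epsilon\le\sqrt t$, the volume bound gives it an $\epsilon$-net of size $(3t/\epsilon^2)^k$.

Lemma 3 gives $\mathbb Ee^{\langle a,\delta-\rho\rangle}\le e^{8\|a\|_2^2}$ for all $a\in\mathbb R^d$. Dudley's tail bound (Vershynin 2018, Theorem 8.1.6) therefore applies. With probability at least $1-2e^{-u}$,
$$\sup_{a\in\Phi_t}\langle\delta-\rho,a\rangle\le C\int_0^{\sqrt t}\sqrt{k\log(3t/\epsilon^2)}\,d\epsilon+C\sqrt{tu}\le C'\sqrt{t(k+u)}.$$
This excludes (7) for $t=5C'^2(k+u)/\gamma^2$. Since $k<403\rho k$, the tail bound follows, and integrating it gives the bound in expectation. ∎

### 4.2. Proof of Theorem 2

Rescale so that $B=1$, and let $\Delta=\hat X-X$. For a matrix $A$, let $A^\perp=(I-P)A(I-P')$, where $P$ and $P'$ project onto the column and row spaces of $X$. The map $A\mapsto A^\parallel=A-A^\perp$ is an orthogonal projection onto a space of dimension at most $kN$.

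**Step 1: Removing the adversary.** Passing from $X$ to $\hat X$ raises the $\ell_1$ loss by $|\Delta_{ij}|$ on each entry with $\delta_{ij}=0$. It lowers the loss by at most $|\Delta_{ij}|$ on every other entry. Thus
$$\|Y-\hat X\|_1-\|Y-X\|_1\ge\gamma\|\Delta\|_1-2\langle\delta-\rho,|\Delta|\rangle.$$
The subgradient inequality for the nuclear norm gives
$$\|\hat X\|_*-\|X\|_*\ge\|\Delta^\perp\|_*-\sqrt k\,\|\Delta\|_F.$$
Since $X$ is feasible in (2),
$$\gamma\|\Delta\|_1\le2\langle\delta-\rho,|\Delta|\rangle+\lambda\sqrt k\,\|\Delta\|_F-\lambda\|\Delta^\perp\|_*. \tag{8}$$

The constraint in (2) gives $\|\Delta\|_{\max}\le2$, so $\frac\gamma2\|\Delta\|_1\ge\frac\gamma4\|\Delta\|_F^2$. We also have $\lambda\sqrt k\|\Delta\|_F\le2\lambda^2k/\gamma+\frac\gamma8\|\Delta\|_F^2$. Substituting both into (8),
$$\frac\gamma2\|\Delta\|_1\le\frac{2\lambda^2k}\gamma+F(\delta-\rho), \tag{9}$$
where
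$$F(G)=\sup_A\{2\langle G,|A|\rangle-h(A)\},\qquad h(A)=\frac\gamma8\|A\|_F^2+\lambda\|A^\perp\|_*.$$
The right side of (9) does not depend on $Y$.

**Step 2: Removing the absolute values.** The function $F$ is convex, so Lemma 3 gives $\mathbb EF(\delta-\rho)\le\mathbb EF(4\xi)$.

For any function $f$, any entry $(i,j)$ and any $a\ge0$,
$$\begin{aligned}\sum_\pm\sup_A\{f(A)\pm a|A_{ij}|\}&\le\sup_{A,A'}\{f(A)+f(A')+a|A_{ij}-A'_{ij}|\}\\&=\sum_\pm\sup_A\{f(A)\pm aA_{ij}\}.\end{aligned}$$
Condition on $|\xi|$ and apply this to one random sign at a time. This contraction argument yields
$$\mathbb EF(4\xi)\le\mathbb E\sup_A\{8\langle\xi,A\rangle-h(A)\}.$$

**Step 3: Bounding the linear process.** Put $W=(8\|\xi\|_{\rm op}-\lambda)_+$. Since $\|A^\perp\|_*\le\sqrt N\|A^\perp\|_F$,
$$\begin{aligned}8\langle\xi,A\rangle-h(A)&\le8\|\xi^\parallel\|_F\|A^\parallel\|_F+W\sqrt N\|A^\perp\|_F-\frac\gamma8\|A\|_F^2\\&\le\frac2\gamma\big(64\|\xi^\parallel\|_F^2+NW^2\big).\end{aligned}$$
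The entries of $\xi$ are independent and centered, with variance at most $2\rho$. So $\mathbb E\|\xi^\parallel\|_F^2\le2\rho kN$.

Corollary 3.12 of Bandeira and van Handel (2016), applied to the symmetric dilation of $\xi$, gives
$$\mathbb P\big(\|\xi\|_{\rm op}\ge3\sqrt{2\rho N}+t\big)\le Ne^{-t^2/C}\qquad(t\ge0).$$
For large $C_0$ we have $\lambda/16\ge3\sqrt{2\rho N}$, and hence $\mathbb P(W>w)\le Ne^{-(\lambda/16+w/8)^2/C}$. Since $\lambda^2\ge C_0^2\log N$, integrating gives $N\,\mathbb EW^2\le1$ for large $C_0$.

Substituting into (9),
$$\mathbb E\sup_Y\|\Delta\|_1\le\frac4{\gamma^2}\big(\lambda^2k+128\rho kN+1\big),$$
which is the first claim. If $n\ge d\log d$, then $N\le2n$ and $(\log N)/n\le C/d\le C\rho$, which gives the second. ∎

### 4.3. Proof of Theorem 3

For (a), let $\mathcal E$ be the intersection of the events in Lemmas 1 and 2. On $\mathcal E$, the algorithm runs basis pursuit with the true subspace on a $4b$-admissible matrix. So $\mathbf 1_{\mathcal E}\,\mathrm{cost}_i\le4b\,T(S_i)$ by (4). Section 4.1 gives $\mathbb E\,T(S_i)\le C\rho k$, because $\gamma\ge1/2$.

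For (b), let $\mathcal E$ be the event in Lemma 1. Condition on $X$ and apply Theorem 2 with $B=4b$. ∎

## 5. Conclusion

For randomly placed corruptions of magnitude at most $B$, the minimax $\ell_1$ error per point is of order $B\min\{\rho k/(1-2\rho)^2,\ s\}$ at every corruption rate below one half. Convex programs attain this rate with no assumption on the subspace. Two questions remain open.

- **Every point when $ks\gg d$.** In this regime our guarantee for an unknown subspace is an average over points. We do not know whether an efficient algorithm can match it for each point against an adversary that uses all the rows to attack one of them.
- **Unbounded corruptions of arbitrary data.** Theorem 2 needs the bound $B$, and Theorem 3 obtains one from Gaussian tails. A scale-free version would bound the number of wrong entries in the output.

## References

Agarwal A, Negahban S, Wainwright MJ (2012) Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Statist.*

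Alquier P, Cottet V, Lecué G (2019) Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*

Bandeira AS, van Handel R (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*

Candès EJ, Li X, Ma Y, Wright J (2011) Robust principal component analysis? *J. ACM*.

Candès EJ, Tao T (2005) Decoding by linear programming. *IEEE Trans. Inform. Theory*.

Catoni O (2007) *PAC-Bayesian Supervised Classification* (IMS).

Chandrasekaran V, Sanghavi S, Parrilo PA, Willsky AS (2011) Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*

Chen Y, Fan J, Ma C, Yan Y (2021) Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data. *Ann. Statist.*

Diakonikolas I, Kamath G, Kane DM, Li J, Moitra A, Stewart A (2016) Robust estimators in high dimensions without the computational intractability. *FOCS*.

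d'Orsi T, Liu CH, Nasser R, Novikov G, Steurer D, Tiegel S (2021) Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*.

Elsener A, van de Geer S (2018) Robust low-rank matrix estimation. *Ann. Statist.*

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*

Jambulapati A, Lee JR, Liu YP, Sidford A (2023) Sparsifying sums of norms. *FOCS*.

Klopp O, Lounici K, Tsybakov AB (2017) Robust matrix completion. *Probab. Theory Related Fields*.

Kong W, Qiao M, Sen R (2024) A combinatorial approach to robust PCA. *ITCS*. arXiv:2311.16416.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

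Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Vershynin R (2012) Introduction to the non-asymptotic analysis of random matrices. *Compressed Sensing* (Cambridge).

Vershynin R (2018) *High-Dimensional Probability* (Cambridge).

## Appendix A. Subspace Recovery and Proof of Lemma 2

### A.1. Regularity of the Sample

Let $M=\mathbb E\,x_1x_1^\top$, whose range is $U$, and let $\epsilon=10^{-4}$. We claim that the following hold together with probability at least $1-\eta/2$.

- **(R1)** $\frac1n\sum_i(u^\top x_i)^2\ge\frac12u^\top Mu$ for all $u$.
- **(R2)** $\frac1n\sum_i(x_i^\top Qx_i-\operatorname{tr}QM)^2\le36\|Q\|_M^2$ for all symmetric $Q$.
- **(R3)** Every $J$ with $|J|\le k+1$ meets at most $\epsilon n$ of the sets $S_i$.

Write $x_i=Ag_i$, where $AA^\top=M$ and $g_i\sim\mathcal N(m,\Gamma)$ in dimension $\dim U$, with $\Gamma+mm^\top=I$. The $g_i$ are isotropic with bounded sub-Gaussian norm. By Theorem 5.39 of Vershynin (2012), the matrix with rows $g_i$ has least singular value at least $\sqrt n-C\sqrt k-t$ with probability at least $1-2e^{-ct^2}$. This gives (R1), except with probability $\eta/8$.

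For (R2), view $h_i=g_ig_i^\top-I$ as a vector in the space of symmetric matrices. Since
$$\operatorname{Var}(g_i^\top Qg_i)=2\|Q\|_\Gamma^2+4m^\top Q\Gamma Qm\le6\|Q\|_F^2,$$
we have $\mathbb E\,h_i\otimes h_i\preceq6I$. Except with probability $\eta/8$, every $i$ satisfies $\|h_i\|_F^2\le R:=C(k+L)^2$.

The matrix Chernoff bound (Tropp 2012) concerns a sum $H$ of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. It gives $\mathbb P(\|H\|_{\rm op}\ge t)\le D2^{-t/R}$ for $t\ge6\|\mathbb EH\|_{\rm op}$. Apply it to the matrices $(h_i\otimes h_i)\mathbf 1\{\|h_i\|_F^2\le R\}$ with $t=36n$ and $D\le k^2$. As $n\ge Ck^2L^3$, this gives (R2), except with a further probability $\eta/8$.

For (R3), each $S_i$ meets a fixed $J$ with probability at most $(k+1)\rho$. This is at most $\epsilon/2$ when $c$ is small. Hoeffding's inequality and a union bound give failure probability at most $(d+1)^{k+1}e^{-\epsilon^2n/2}\le\eta/8$.

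### A.2. Analysis of the Filter

Assume (R1)–(R3) and fix $J$. Let $M_J$ be the corresponding principal submatrix of $M$, whose range is $U_J$. Call $i$ *good* if $S_i\cap J=\emptyset$, and *bad* otherwise.

We show by induction that the good points have lost no more weight than the bad points. Suppose this holds at the start of a round. Then the good points retain weight at least $(1-2\epsilon)n$, and the bad points hold a fraction $\beta\le2\epsilon$ of the total weight.

Take $u$ supported on $J$ with $u^\top Mu=1$. Condition (R2) with $Q=uu^\top$ gives $\big(\frac1n\sum_i(u^\top x_i)^4\big)^{1/2}\le7$. By (R1) and Cauchy–Schwarz,
$$u^\top M_wu\ge\tfrac12-7\sqrt{2\epsilon}\ge\tfrac14.$$
Hence $M_J\preceq4M_w$, and the matrix $Q$ chosen by the filter has $\|Q\|_{M_J}\le4$. By (R2), the weighted variance $V_g$ of $p_i^\top Qp_i$ over the good points is at most $576/(1-2\epsilon)\le600$.

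Suppose that $V>2000$, so that $\beta>0$. Let $D$ be the difference between the weighted means of $p_i^\top Qp_i$ over the good and bad points. Then $V\ge\beta(1-\beta)D^2$, and
$$\frac{\sum_{i\text{ good}}w_it_i}{\sum_iw_i}=(1-\beta)(V_g+\beta^2D^2)\le600+\beta V<\frac V2.$$
The same ratio over all points equals $V$. So the round removes less weight from the good points than from the bad points, which completes the induction.

At termination, $M_J\preceq4M_w$ shows that the output contains $U_J$. If it were larger, there would be $u\perp U_J$ with $u^\top M_wu=1$. Then $Q=uu^\top$ is feasible. The numbers $(u^\top p_i)^2$ have weighted mean $1$ and vanish on the good points. By Cauchy–Schwarz their variance is at least $1/\beta-1>2000$, which contradicts termination. ∎

## Appendix B. Proof of Proposition 1

We draw the rows independently from a prior and let a randomized adversary corrupt them independently. The other rows then carry no information about a given row. It therefore suffices to bound the Bayes risk for one row.

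**Isolated coordinates.** Let $U$ be the span of the first $k$ coordinate vectors, with these coordinates independent and uniform on $\{0,B\}$. The adversary redraws each coordinate in $S\cap[k]$. Even given $S$, every such coordinate costs at least $B/2$ in expectation. The risk is thus at least $B\rho k/2$. This proves the proposition when $\gamma\ge1/2$, or when $d$ is at most a universal constant.

**Repeated coordinates.** Let $c_1=e^{-8}/2$ and $K=2/\sqrt{c_1}$. Assume that $\gamma<1/2$ and $d>16K^2$. Set
$$\gamma'=\gamma+\frac K{\sqrt d}<\frac34,\qquad \rho'=\frac{1-\gamma'}2,\qquad m=\big\lfloor\min\{\gamma'^{-2},\,d/k\}\big\rfloor\ge1.$$
Let $U$ be spanned by the indicators of $k$ disjoint blocks of size $m$. Give each block an independent uniform value in $\{0,B\}$.

First suppose that every coordinate is flipped between $0$ and $B$ independently with probability $\rho'$. The two possible laws $p,q$ of an observed block satisfy
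$$\mathrm{KL}(p\|q)=m\gamma'\log\frac{1+\gamma'}{1-\gamma'}\le8m\gamma'^2\le8.$$
Hence $\sum\min(p,q)\ge\frac12e^{-\mathrm{KL}(p\|q)}\ge c_1$ (Tsybakov 2009, Lemma 2.6). Each block coordinate therefore costs at least $c_1B/2$ in expectation, for a total of $c_1Bkm/2$.

The adversary simulates this channel as follows. It draws $m'\sim\mathrm{Bin}(d,\rho')$. If $m'\le s$, it flips a uniform $m'$-subset of $S$, and otherwise it does nothing. Since $\mathbb Em'=s-K\sqrt d/2$, Chebyshev's inequality gives $\mathbb P(m'>s)\le K^{-2}=c_1/4$.

We may assume that the estimates lie in $[0,B]$, so the loss on the blocks is at most $Bkm$. The risk against the adversary is then at least $c_1Bkm/4$. Finally, $\gamma'^{-2}\ge\frac14\min\{\gamma^{-2},d/K^2\}$, so
$$km\ge c\min\{k/\gamma^2,\ d\}\ge c\min\{\rho k/\gamma^2,\ s\}.\qquad∎$$
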